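# Stochastic Gradient Descent with Robbins–Monro Learning Rates Lands on Singular Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a set of non-isolated minima, fast local rates for stochastic gradient descent (SGD) rest on convexity conditions that fail at singular points. These points are often nowhere dense among the minima, so one might expect nondegenerate noise to miss them. We prove that it does not. For every analytic loss, a compact set of minima on which the learning coefficient has a strict local minimum attracts SGD with Gaussian noise with positive probability, for a whole interval of square-summable learning rates. For homogeneous losses we prove that this criterion is also necessary, and we find the learning-rate exponent at which attraction stops. For regular cones of minima we extend the attraction result to bounded, anisotropic and state-dependent noise.

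## 1 Introduction

Stochastic gradient descent minimizes a loss $f:\mathbb R^d\to[0,\infty)$ by the iteration

$$x_{n+1}=x_n-a_n\big(\nabla f(x_n)+\xi_n\big),\tag{1}$$

with learning rate $a_n$ and centered noise $\xi_n$. In many learning problems the minima $\mathcal X=\{f=0\}$ are not isolated.

Fehrman, Gess and Jentzen [2] obtained local rates when $\mathcal X$ is a manifold with nondegenerate normal Hessian. Ko and Li [1] allowed a general compact set and arranged the local convexity conditions in a hierarchy. Their bounds are fast under the local restricted secant inequality (LRSI) and slower in flat basins. Convergence to a single point is studied in [4].

These results treat $\mathcal X$ as a whole. However, one set of minima can contain both regular points, where LRSI holds, and singular points, where it fails. To know which geometry governs the end of a run, one must know where on $\mathcal X$ the iterates land.

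There are two reasons to expect a generic landing point. Nondegenerate noise makes SGD avoid unstable equilibria [5]. Moreover, the motion along a manifold of minima runs on the clock $\sum a_n^2$ [7], which stops in finite time under the Robbins–Monro conditions.

Singular learning theory [6] suggests the opposite, since Gibbs measures concentrate where the *learning coefficient* is smallest. Larsson [8] relates Langevin dynamics along an analytic zero set to its singularity types. Wang and Zhu [9] determine which minimizers are occupied under logarithmic cooling, which is far slower than any Robbins–Monro schedule. The stochastic collapse of [10] is a different mechanism, which needs noise that degenerates on an invariant set.

We show that singular minima attract SGD even though the clock is finite and the noise is nondegenerate.

| Result | Loss | Noise | Conclusion for $a_n=an^{-\beta}$, $\beta>\frac12$ |
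|---|---|---|---|
| Ko and Li [1] | local convexity near $\mathcal X$ | locally bounded variance | the whole set $\mathcal X$ is stochastically stable |
| Theorem 3.1 | any analytic loss | Gaussian | every locally most singular subset attracts, for $\beta<\beta_0$ |
| Theorem 3.2 | homogeneous of degree $k$ | Gaussian | necessary and sufficient criterion, for $\beta\le\frac{k}{2k-2}$ |
| Theorem 3.3 | homogeneous, regular away from $0$ | bounded | the vertex is stochastically stable under a trace condition, for $\beta<\frac{k}{2k-2}$ |

*Table 1: Sets of minima that attract SGD.*

The contributions are the following.

- We prove that the learning coefficient identifies attracting sets of the discrete algorithm, with no restriction on the type of singularity. In particular, the limit of SGD can have an atom at a non-isolated minimum that almost every gradient-flow trajectory misses.
- For homogeneous losses and $\beta<\frac k{2k-2}$, we prove that the vertex attracts exactly when $\{f\le1\}$ has finite volume. Concentration of the Gibbs measure at the vertex is not sufficient.
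- We give a stability estimate, in shrinking neighborhoods of a singular minimum, for general bounded noise.

## 2 Preliminaries

### 2.1 Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $N_r(S)$ for the closed $r$-neighborhood of $S$. Positive constants $c,C$ may change from line to line. We fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Definition 2.1 (Attraction).** A compact set $S\subset\mathcal X$ *attracts* SGD if $\mathbb P\{\operatorname{dist}(x_n,S)\to0\}>0$ for every initial point $x_1$. It is *avoided* if this probability is zero for every $x_1$.

### 2.2 Assumptions

**Assumption 2.1.** The loss $f\ge0$ is real analytic and not identically zero, and $\mathcal X\neq\emptyset$.

**Assumption 2.2.** The $\xi_n$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$.

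**Assumption 2.3.** The learning rate is $a_n=an^{-\beta}$, with $a>0$ and $\frac12<\beta<1$.

Thus $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Assumption 2.2 is not used in Theorem 3.3.

## 3 Stochastic Gradient Descent near Singular Minima

### 3.1 The Learning Coefficient and its Relation to Local Convexity

The learning coefficient, or real log canonical threshold, at $x\in\mathcal X$ is

$$\lambda(x)=\sup\{t>0: f^{-t}\text{ is integrable near }x\}.$$

It is lower semicontinuous and takes finitely many values on each compact set. The supremum is not attained. These are standard consequences of resolution of singularities, stated below as Lemma 4.2; see [6].

Call $x\in\mathcal X$ *regular* if $\mathcal X$ is a manifold near $x$ and the rank of $\nabla^2f$ along it equals its codimension. For smooth losses, regularity is equivalent to each of the local Polyak–Łojasiewicz, quadratic growth and restricted secant conditions [3]. Near a regular point, $\lambda$ is constant and equals half the codimension.

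**Definition 3.1.** A nonempty compact set $S\subset\mathcal X$ is *locally most singular* if $\lambda$ takes a constant value $\lambda_S$ on $S$ and, for some $r>0$, we have $\lambda>\lambda_S$ on $(\mathcal X\cap N_r(S))\setminus S$.

If $\mathcal X$ is compact, the minimizers of $\lambda$ always form such a set.

**Example 3.1.** On $\mathbb C=\mathbb R^2$, let $f(z)=(\operatorname{Re}z^3-|z|^4)^2$. In polar coordinates $f=r^6(\cos3\theta-r)^2$, so $\mathcal X$ is a three-petal rose. Every nonzero minimum is regular with $\lambda=\frac12$, while $\lambda(0)=\frac13$. Hence $\{0\}$ is locally most singular.

If $f$ is homogeneous of degree $k$, polar coordinates give

$$\{0\}\text{ is locally most singular}\iff\int_{\mathbb S^{d-1}}f^{-d/k}<\infty\iff\operatorname{vol}\{f\le1\}<\infty\iff\int_{\mathbb R^d}e^{-f}<\infty.\tag{2}$$

Indeed, $\lambda(0)$ is the smaller of $d/k$ and the minimum of $\lambda$ over the nonzero minima.

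### 3.2 Main Results on the Limit of SGD

**Theorem 3.1 (Singular minima attract).** Let $f$ satisfy Assumption 2.1 and let $S$ be locally most singular. There is $\beta_0>\frac12$, depending only on $f$ and $S$, such that under Assumptions 2.2 and 2.3 with $\beta<\beta_0$, the set $S$ attracts SGD. This holds for all $a,\sigma>0$.

In Example 3.1, SGD therefore converges with positive probability to the only minimum at which LRSI fails.

**Theorem 3.2 (Exact criterion).** Under Assumptions 2.1–2.3, let $f$ be a homogeneous polynomial of degree $k\ge4$ with $\mathcal X\ne\{0\}$. Put $\beta_k=\frac{k}{2k-2}$.

1. If $\beta<\beta_k$ and $\operatorname{vol}\{f\le1\}<\infty$, the origin attracts SGD.
2. If $\beta<\beta_k$ and $\operatorname{vol}\{f\le1\}=\infty$, the origin is avoided.
3. If $\beta=\beta_k$, the origin is avoided.

The cone $\mathcal X$ may have arbitrary singularities away from the origin.

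**Remark 3.1.** Let $f=(\operatorname{Re}z^m)^2$ with $m\ge2$, so that $\mathcal X$ consists of $m$ lines. The gradient flow conserves $\operatorname{Im}z^m$, and hence tends to the origin only from a null set. For $\beta<\frac m{2m-1}$, the origin attracts SGD exactly when $m\ge3$. The attraction is thus created by the noise. For $m=2$, the Gibbs measures on a ball concentrate at the origin as the temperature vanishes, yet SGD avoids it.

**Remark 3.2.** The exponent $\beta_k$ also appears for one-dimensional degenerate saddles [11]. There, convergence to the degenerate point occurs *above* the threshold.

**Theorem 3.3 (Stochastic stability under general noise).** Let $f\ge0$ be a nonzero homogeneous polynomial of degree $k\ge4$ with $\mathcal X\ne\{0\}$. Assume that every $z\in\mathcal X\setminus\{0\}$ is regular, and let $P(z)$ be the orthogonal projection onto the normal space at $z$.

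Whenever $\|x_n\|\le1$, assume that $\xi_n$ is bounded by a fixed constant and has, given the past, mean zero and covariance $\Sigma(x_n)$. Assume that $\Sigma$ is continuous at $0$ and that

$$k\operatorname{tr}\big(P(z)\Sigma(0)\big)>2\operatorname{tr}\Sigma(0)\qquad\text{for all }z\in\mathcal X\setminus\{0\}.\tag{3}$$

Under Assumption 2.3 with $\beta<\beta_k$, there are $c,C>0$ such that for all $n_0\ge1$,

$$\mathbb P\big\{\|x_n\|^2\le n^{1-2\beta}\text{ for all }n\ge n_0\ \big|\ x_{n_0}\big\}\ge1-C\big(n_0^{2\beta-1}\|x_{n_0}\|^2+n_0^{-c}\big).$$

**Remark 3.3.** For isotropic noise, (3) is equivalent to (2). Consider $f(w)=\sum_{i<j}w_i^2w_j^2$, the off-diagonal least-squares loss of a one-factor model for uncorrelated data. Its minima are the coordinate axes. Condition (2) holds exactly when $d\ge3$. Condition (3) says that each coordinate carries less than half of the noise variance.

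## 4 Convergence Analysis

### 4.1 A Diffusion on a Finite Time Interval

Put $h_n=\sigma^2a_n^2/2$, $\varepsilon_n=\sigma^2a_n/2$, $s_n=\sum_{j<n}h_j$ and $T=\sum_jh_j$. Under Assumption 2.2, we can realize $x_n$ as $\bar X_{s_n}$, where

$$d\bar X_s=-\varepsilon_n^{-1}\nabla f(\bar X_{s_n})\,ds+\sqrt2\,dW_s\qquad(s_n\le s<s_{n+1}).$$

Write $\tau=T-s$ and $\kappa=\beta/(2\beta-1)>1$. For a suitable $c_0>0$, the function $\varepsilon(s)=c_0\tau^\kappa$ equals $\varepsilon_n(1+O(1/n))$ on $[s_n,s_{n+1}]$. We compare $\bar X$ with the diffusion

$$dX_s=-\frac{\nabla f(X_s)}{\varepsilon(s)}\,ds+\sqrt2\,dW_s,\qquad X_0=x_1,\quad s<T,\tag{4}$$

defined up to a possible explosion. Note that $\beta<\beta_k$ is equivalent to $\kappa>k/2$.

**Lemma 4.1.** For compact $S$, we have $\mathbb P\{\operatorname{dist}(x_n,S)\to0\}>0$ if and only if $\mathbb P\{\operatorname{dist}(X_s,S)\to0\text{ as }s\uparrow T\}>0$.

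*Proof.* Let $o_n$ be the oscillation of a path on $[s_n,s_{n+1}]$. If $(x_n)$ is bounded, then $o_n\to0$ for $\bar X$. It therefore suffices to show that the laws of $\bar X$ and $X$ are equivalent on paths that stay in a given ball. For this we may modify $\nabla f$ outside the ball so that it is bounded and Lipschitz.

Under either law, $\mathbb E\,o_n^2\le Ca_n^2$. The two drifts $\bar b,b$, viewed as functionals of the path, satisfy

$$\int_0^T\|\bar b-b\|^2ds\le C\sum_n\frac{h_n}{\varepsilon_n^2}\,(o_n^2+n^{-2}).$$

Since $h_n/\varepsilon_n^2$ is constant, this is almost surely finite under both laws. The Girsanov density therefore has a finite positive limit as $s\uparrow T$ under both laws, which gives equivalence. ∎

### 4.2 Outline of the Proof

The process (4) need not approach its Gibbs measure, so we do not use mixing. Resolution of singularities instead provides a small vector field $V$ with $(V,\nabla f)=f$, whose divergence is close to $\lambda_S$ outside a set of small Gibbs mass. We kill the process at a suitable rate on that exceptional set. The $L^2$ norm of the surviving density then grows so slowly that the total killed mass is small. This proves attraction.

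For avoidance, an entropy estimate bounds the inward drift. It shows that a path converging to the origin must satisfy $\|X_s\|^2=o(\tau)$. A Hardy inequality excludes such paths when the volume is infinite.

The Girsanov comparison is familiar from sampling [14]. Differentiating an $L^2$ norm or a free energy along a cooling schedule comes from simulated annealing [12, 13]. Theorem 3.3 uses a stopped Lyapunov function, as in [1].

### 4.3 Auxiliary Lemmas

The first lemma is Hironaka's theorem, in the form of [15] and [6, Theorem 2.3], combined with a partition of unity.

**Lemma 4.2 (Resolution).** Let $f\ge0$ be analytic and not identically zero on $\mathbb R^d$, or on $\mathbb S^{d-1}$ with $d\geq2$. Let $K$ be a nonempty compact set of zeros. There are finitely many analytic maps $\pi$, defined on cubes $\{\max_i|u_i|<c\}$ with $c<1$, such that $\pi(0)\in K$ and

$$f\circ\pi=\prod_iu_i^{N_i},\qquad|\det D\pi|=J(u)\prod_i|u_i|^{L_i-1}.$$

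Here $J>0$ is analytic, the $N_i\ge0$ are even, and $L_i\ge1$. Each $\pi$ maps $\{f\circ\pi>0\}$ diffeomorphically onto its image. Each cube carries a smooth compactly supported function $\zeta\ge0$. The functions $\zeta\circ\pi^{-1}$, extended by zero, sum to one on $U\cap\{f>0\}$ for a neighborhood $U$ of $K$.

**Lemma 4.3 (Euler fields).** In this setting put $\lambda_K=\min_K\lambda$, and shrink $U$ so that $f<\frac12$ there. There are $\gamma\in(0,\frac12)$, finitely many numbers $\lambda_j\ge\lambda_K$, and smooth functions $\chi_j\ge0$ and vector fields $V_j$ on $U\cap\{f>0\}$, such that

$$\sum_j\chi_j=1,\qquad(V_j,\nabla f)=\chi_jf,\qquad\|V_j\|\le Cf^\gamma,\qquad|\operatorname{div}V_j-\lambda_j\chi_j|\le\frac C{|\log f|}.$$

If $\lambda_j>\lambda_K$, then $f^{-t}$ is integrable on $\{\chi_j>0\}$ for some $t>\lambda_K$.

The proof is in the Appendix.

We will integrate by parts with fields $V$ that are smooth only on $\{f>0\}$. This is legitimate whenever $V$, $\operatorname{div}V$ and $(V,\nabla f)/f$ are bounded on bounded sets. To see this, insert the factor $\psi(f/t)$ and let $t\downarrow0$. Its derivative along $V$ is bounded and supported in $\{f\le2t\}$, which shrinks to a null set.

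**Lemma 4.4 (Trapping).** Let $S$ be locally most singular, put $\lambda=\lambda_S$, and let $\gamma\in(0,\frac12)$. Let $U\subset N_r(S)$ be an open neighborhood of $S$. Suppose that a smooth field $V$ on $U\setminus\mathcal X$ and a Borel set $B\subset U$ satisfy:

- $\|V\|\le Cf^\gamma$, $|\operatorname{div}V|\le C_1$ and $0\le(V,\nabla f)\le f$;
- outside $B$, $(V,\nabla f)=f$ and $\operatorname{div}V\le\lambda+C/|\log f|$;
- $f^{-t}$ is integrable on $B$ for some $t>\lambda$.

If $2\gamma\kappa>1$, then $S$ attracts SGD.

*Proof.* **Step 1: the killing rate.** Define

$$\mu_s(dx)=\varepsilon^{-\lambda}e^{-f/\varepsilon}dx,\qquad q(s,x)=\frac\kappa\tau\Big(C_1+\frac f\varepsilon\Big)\mathbb I_B+\frac{\kappa^2}{\tau^2}\|V\|^2.$$

If $f^{-t}$ is integrable on a set $E$, with $t>0$, then $\int_E(1+f/\varepsilon)^2d\mu_s\le C\varepsilon^{t-\lambda}$. This applies to $U$ for every $t<\lambda$. Since the learning coefficient takes finitely many values on $N_r(S)$, it also applies with one fixed $t_1>\lambda$ to $B$ and to every compact subset of $N_r(S)\setminus S$.

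Choose $b>0$ with $2b<\min\{t_1-\lambda,\,4\gamma-2/\kappa\}$. Using $\|V\|^4\le C\varepsilon^{4\gamma}(1+f/\varepsilon)^2$, we get

$$\|q\|_{L^2(U,\mu_s)}\le C\varepsilon^b/\tau,\qquad\mu_s(E)\le C_E\,\varepsilon^{2b}\quad\text{for compact }E\subset N_r(S)\setminus S.\tag{5}$$

Let $\Omega\Subset U$ be a smoothly bounded neighborhood of $S$, so small that $\operatorname{div}V\le\lambda+b$ on $\Omega\setminus(B\cup\mathcal X)$. Start (4) at a time $s'$ from a sub-probability measure on $U$ with density in $L^2(\mu_{s'})$. Kill it at rate $q$, and also as soon as it is outside $\Omega$.

**Step 2: the $L^2$ estimate.** Let $\rho$ be the surviving density relative to $\mu_s$. It is a weak solution of $\partial_s(\rho\mu)=\operatorname{div}(\mu\nabla\rho)-q\rho\mu$ with zero boundary values. Put $Q=\int\rho^2d\mu_s$ and $\mathcal E=\int\|\nabla\rho\|^2d\mu_s$. Since $\partial_s\log\mu_s=\frac\kappa\tau(\lambda-f/\varepsilon)$,

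$$Q'=-2\mathcal E-2\int q\rho^2d\mu_s+\frac\kappa\tau\int\Big(\frac f\varepsilon-\lambda\Big)\rho^2d\mu_s.$$

Integration by parts gives

$$\int\frac{(V,\nabla f)}\varepsilon\rho^2d\mu_s=\int\big(\rho^2\operatorname{div}V+2\rho\,(V,\nabla\rho)\big)d\mu_s.$$

We have $f\le(V,\nabla f)+f\,\mathbb I_B$ and $\frac{2\kappa}\tau\rho\,(V,\nabla\rho)\le\|\nabla\rho\|^2+\frac{\kappa^2}{\tau^2}\|V\|^2\rho^2$. Hence $Q'\le-\mathcal E+\kappa bQ/\tau$, that is,

$$(\varepsilon^bQ)'\le-\varepsilon^b\mathcal E.\tag{6}$$

**Step 3: the killed mass.** Suppose that $\varepsilon^bQ\le1$ at time $s'$. By (6) this persists, and $\int_{s'}^T\varepsilon^b\mathcal E\,ds\le1$. Take $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ near $S$. By (5) and the Cauchy–Schwarz inequality, $\int(1-\varphi)\rho\,d\mu_{s'}\le C\varepsilon(s')^{b/2}$ at the initial time. Similarly,

$$-\frac d{ds}\int\varphi\rho\,d\mu_s=\int(\nabla\varphi,\nabla\rho)\,d\mu_s+\int q\varphi\rho\,d\mu_s\le C\varepsilon^b\mathcal E^{1/2}+C\varepsilon^{b/2}/\tau.$$

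Integrating in time yields

$$\text{total killed mass}\le C_\Omega\,\varepsilon(s')^{b/2}.\tag{7}$$

**Step 4: conclusion.** There are times $s'$ arbitrarily close to $T$ with $\mu_{s'}(\Omega)\ge\varepsilon(s')^b$. Otherwise $f^{-t}$ would be integrable on $\Omega$ for all $t<\lambda+b$. Start at such a time from the normalized restriction of $\mu_{s'}$ to $\Omega$. Then $\varepsilon^bQ\le1$. By (7), the process survives with probability at least $\frac12$ if $s'$ is late enough.

Now let $\Omega'\subset\Omega$ be any smaller smoothly bounded neighborhood of $S$. Apply (7) on $\Omega'$ to the density surviving at a later time $s''$. The probability of surviving in $\Omega$ but being outside $\Omega'$ at some time after $s''$ is at most $C_{\Omega'}\varepsilon(s'')^{b/2}$, which tends to zero. So almost every surviving path converges to $S$.

Convergence to $S$ thus has positive probability from a set of positions at time $s'$ of positive Lebesgue measure. The nondegenerate diffusion (4) reaches this set with positive probability from every $x_1$. Lemma 4.1 finishes the proof. ∎

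In the next two lemmas, $f$ is as in Theorem 3.2 and $\hat f(x)=f(x)/\|x\|^k$. Apply Lemma 4.3 on the sphere with $K=\mathcal X\cap\mathbb S^{d-1}$, and decrease $\gamma$ so that $\gamma<1/k$. Extend $\chi_j$ and $V_j$ homogeneously, with degrees $0$ and $1$. The extended fields are tangent to spheres. For small $\hat f>0$ they satisfy

$$(V_j,\nabla f)=\chi_jf,\qquad\|V_j\|\le C\|x\|\hat f^\gamma,\qquad|\operatorname{div}V_j-\lambda_j\chi_j|\le C/|\log\hat f|.\tag{8}$$

**Lemma 4.5 (Hardy inequalities).** Let $\nu=e^{-f}dy$ have infinite mass, and put $v(R)=\nu(B_R)$, where $B_R$ is the ball of radius $R$ about $0$. For $R\ge1$ and $\varphi\in H_0^1(B_R)$,

$$\int\|y\|^2\varphi^2d\nu\le CR^4\int\|\nabla\varphi\|^2d\nu,\qquad\log\frac{v(2R)}{v(R)}\int\varphi^2d\nu\le CR^2\int\|\nabla\varphi\|^2d\nu.$$

The proof is in the Appendix.

**Lemma 4.6 (Inward drift).** Consider (4) with an arbitrary horizon $T\le T_0$, temperature $\varepsilon(s)=\varepsilon_0(1-s/T)^\kappa$, and a starting point $x$ with $\|x\|=1$. Put $\delta=\varepsilon_0/T$ and suppose that $f(x)\le\delta\log(1/\delta)$. Then $A(s)=\int_0^sf(X_t)/\varepsilon(t)\,dt$ satisfies

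$$\mathbb EA(s)\le Cs+o(1)\qquad(0\le s\le T)$$

as $\delta\to0$. The constant and the error term depend only on $f$, $\kappa$ and $T_0$.

*Proof.* Since $(x,\nabla f)=kf\ge0$, every moment of $X_s$ is uniformly bounded. Let $p_s$ be the density of $X_s$, and set

$$e(s)=\frac{\mathbb Ef(X_s)}{\varepsilon},\qquad I(s)=\int\Big\|\nabla\log p_s+\frac{\nabla f}\varepsilon\Big\|^2p_s,\qquad H(s)=e(s)+\int p_s\log p_s+C_0.$$

The second-moment bound lets us choose $C_0$ so that $H\ge0$.

Put $\Delta=\varepsilon_0^2$, which is at most $T/2$ for small $\delta$. Itô's formula gives $\mathbb Ef(X_s)\le f(x)+C\Delta$ for $s\le\Delta$, so $\mathbb EA(\Delta)=o(1)$. By Girsanov's theorem, the relative entropy of $p_\Delta$ with respect to $\mathcal N(x,2\Delta I)$ is at most $C\Delta/\varepsilon_0^2=C$. Hence $\int p_\Delta\log p_\Delta\le C\log(1/\varepsilon_0)$, and

$$TH(\Delta)\le C\log(1/\delta).\tag{9}$$

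The drift is square integrable on compact subintervals of $[\Delta,T)$. The standard entropy dissipation formula (see [16, Chapter 7]) therefore applies, and gives $H'=-I+\kappa e/\tau$. For $w=\omega\tau$ with a constant $\omega\in(0,1]$, it follows that $(wH)'\le-wI+\kappa e$. Thus

$$\int_\Delta^swI\le\omega TH(\Delta)+\kappa\int_\Delta^se.\tag{10}$$

For a small $f_0>0$, define

$$V=\big(1-\psi(\hat f/f_0)\big)\sum_jV_j+\psi(\hat f/f_0)\,\frac xk.$$

By (8), $(V,\nabla f)=f$, $|\operatorname{div}V|\le C$ and $\|V\|\le C\|x\|^{1-k\gamma}f^\gamma$. Integration by parts and Hölder's inequality give

$$e=\int p_s\operatorname{div}V+\int\Big(V,\nabla\log p_s+\frac{\nabla f}\varepsilon\Big)p_s\le C+C(\varepsilon e)^\gamma I^{1/2}.$$

Put $\alpha=1/(1-2\gamma)$. Young's inequality with exponents $1/\gamma$, $2$ and $2\alpha$ yields

$$e\le C+\frac e4+\frac{wI}{4\kappa}+C\Big(\frac{\varepsilon^{2\gamma}}w\Big)^{\alpha}.$$

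Because $\kappa>1$, the last term has integral $C\omega^{-\alpha}\delta^{2\gamma\alpha}$ over $[0,T)$. Combining this with (9) and (10),

$$\int_\Delta^se\le Cs+C\omega\log(1/\delta)+C\omega^{-\alpha}\delta^{2\gamma\alpha}.$$

Take $\omega=(\log(1/\delta))^{-2}$. The case $s=T$ follows by monotone convergence. ∎

### 4.4 Proofs of Main Results

**Proof of Theorem 3.1.** Apply Lemma 4.3 with $K=S$. The field $V=\sum_jV_j$ and the set $B=\bigcup_{\lambda_j>\lambda_S}\{\chi_j>0\}$ satisfy the hypotheses of Lemma 4.4. The condition $2\gamma\kappa>1$ is equivalent to $\beta<\beta_0:=1/(2-2\gamma)$, and $\beta_0>\frac12$. ∎

**Proof of Theorem 3.2(1).** By (2), the origin is locally most singular, with $\lambda(0)=d/k$. Choose $\gamma<1/k$ with $2\gamma\kappa>1$. On a small ball, put

$$V=\big(1-\psi(\|x\|/f^\gamma)\big)\frac xk,\qquad B=\{\|x\|\ge f^\gamma\}.$$

The first two hypotheses of Lemma 4.4 follow from $(x,\nabla f)=kf$. On $B$ we have $\|x\|\ge\hat f^{\gamma/(1-k\gamma)}$. Hence, for $t>d/k$,

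$$\int_Bf^{-t}\le C\int_{\mathbb S^{d-1}}f^{-t-(kt-d)\gamma/(1-k\gamma)}.$$

This is finite for $t$ close to $d/k$, since the learning coefficients of the nonzero minima exceed $d/k$. Lemma 4.4 applies. ∎

**Proof of Theorem 3.2(2).** By Lemma 4.1, it suffices to show that $G=\{X_s\to0\}$ is a null event. Put $Z=\|X_s\|^2/\tau$ and use the time $l=-\log\tau$. By Itô's formula, for a scalar Brownian motion $\widetilde W$,

$$d\log Z=\Big(1+\frac{2d-4}Z-\frac{2kf(X)}{\varepsilon Z}\Big)dl+\sqrt{8/Z}\,d\widetilde W_l.\tag{11}$$

At a stopping time $s$ with $r=\|X_s\|>0$, the rescaled process $X_{s+r^2t}/r$ has the form considered in Lemma 4.6. Its horizon is $1/Z$, its initial temperature is $\varepsilon(s)/r^k$, and

$$\delta=c_0\,\tau^{\kappa-k/2}Z^{1-k/2}.\tag{12}$$

Call the time *good* if $f(X_s)/\varepsilon\le Z\log(1/\delta)$. This is exactly the hypothesis of that lemma. The squared norm of the rescaled process is

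$$\mathcal R(t)=1+2d\,t-2kA(t)+M(t),\tag{13}$$

where $M$ is a martingale with $d\langle M\rangle=8\mathcal R\,dt$.

*Step 1: for each $z>0$, almost surely on $\{\limsup Z>z\}$ there are arbitrarily late good times with $Z\ge z$.*

Suppose not. On any late interval $[l,l']$ on which $Z\ge z$, (12) shows that the drift in (11) integrates to at most $-c\,l'(l'-l)$.

The martingale $\int\mathbb I_{\{Z\ge z\}}\sqrt{8/Z}\,d\widetilde W$ is a Brownian motion run at bounded speed. Its increments are therefore at most $C(l')^{1/4}(l'-l)^{1/3}$, with $C$ random and finite. This follows from Brownian scaling of the $\frac13$-Hölder seminorm and the Borel–Cantelli lemma. Consequently

$$\log Z(l')-\log Z(l)\le C(l')^{1/4}(l'-l)^{1/3}-c\,l'(l'-l)\le C(l')^{-1/8}.$$

The middle expression tends to $-\infty$ as $l'\to\infty$. So $Z$ cannot remain above $z$, and the heights of its excursions above $z$ tend to zero. This contradicts $\limsup Z>z$.

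*Step 2: there is a constant $Z_1$ such that $\limsup Z\le Z_1$ almost surely on $G$.*

At a good time with $Z\ge1$, Lemma 4.6 gives $\mathbb EA(1/Z)\le C/Z+o(1)$. Doob's inequality gives $\mathbb E\sup M^2\le C/Z$. By (13), there are $Z_1\ge1$ and $\delta_1>0$ such that

$$\mathbb P\{\inf\mathcal R\ge\tfrac12\}\ge\tfrac12\quad\text{at every good time with }Z\ge Z_1,\ \delta\le\delta_1.\tag{14}$$

At such times the conditional probability of $G$ is at most $\frac12$. By Lévy's zero–one law, that probability tends to $1$ on $G$. Step 1 and (12) prove the claim.

*Step 3: $Z\to0$ almost surely on $G$.*

Fix $z_0>0$, and consider a good time with $z_0\le Z\le2Z_1$. For $\theta^2<1/(2Z_1)$, Lemma 4.6 and (13) give

$$\mathbb EA(\theta^2)\le C\theta^2+o(1),\qquad\sup_{t\le\theta^2}\mathbb E|\mathcal R(t)-1|\le C\theta+o(1).$$

Choose first $\theta$ small and then the time late. Then $A(\theta^2)/\theta$ is small in mean, and $M(\theta^2)/\theta$ is close in $L^2$ to an $\mathcal N(0,8)$ variable. Hence $\mathbb P\{\mathcal R(\theta^2)\ge1+\theta\}\ge\frac15$. Since $\tau$ decreases, $Z$ grows by a factor of at least $1+\theta$ with conditional probability at least $\frac15$.

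Suppose that $z_0<\limsup Z\le Z_1$ with positive probability. Then, for some rational $z\ge z_0$ and some integer $j$, the event

$$\{z<\limsup Z\le Z_1\}\cap\{Z(l)<(1+\theta)z\text{ for all }l\ge j\}$$

has positive probability. On this event, Step 1 supplies arbitrarily late times at which its conditional probability is at most $\frac45$. This contradicts Lévy's law. As $z_0$ is arbitrary, the claim follows.

*Step 4: $\mathbb P\{Z\to0\}=0$.*

The process $Y=\varepsilon^{-1/k}X$ satisfies

$$dY=\Big(-\varepsilon^{-2/k}\nabla f(Y)+\frac{\kappa}{k\tau}Y\Big)ds+\sqrt2\,\varepsilon^{-1/k}dW.$$

Fix a small $\eta>0$. From a late time $s'$ on, kill $Y$ when $Z\ge\eta$, that is, when $\|Y\|\ge R(s):=\sqrt{\eta\tau}\,\varepsilon^{-1/k}$. Note that $d\log R=(\kappa/k-\frac12)\,ds/\tau$, so $R\to\infty$.

Let $\rho$ be the surviving density relative to $\nu$. Put $Q=\int\rho^2d\nu$ and $\mathcal E=\int\|\nabla\rho\|^2d\nu$, which are finite for $s>s'$. Since $\rho$ vanishes on the moving boundary,

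$$Q'=-\frac{2R^2}{\eta\tau}\mathcal E+\frac{2\kappa}{k\tau}\int\rho\,(y,\nabla\rho)\,d\nu.$$

By the first inequality of Lemma 4.5, the last integral is at most $CR^2\mathcal E$. For small $\eta$, the second inequality then gives

$$Q'\le-\frac{R^2}{\eta\tau}\mathcal E\le-\frac c{\eta\tau}\log\frac{v(2R)}{v(R)}\;Q,$$

with $c$ independent of $\eta$. As $v$ is increasing,

$$\int_1^R\log\frac{v(2r)}{v(r)}\,\frac{dr}r\ge\log2\cdot\log v(R)-C.$$

So $Q\le Cv(R)^{-2}$ if $\eta$ is small enough. The survival probability is at most $(Q\,v(R))^{1/2}$, which tends to zero because $v(R)\to\infty$. This holds for every late $s'$, so $\mathbb P\{Z\to0\}=0$. Together with Step 3, $\mathbb P(G)=0$. ∎

**Proof of Theorem 3.2(3).** Now $\delta=c_0Z^{1-k/2}$. The proof of (14) is unchanged, and we may enlarge $Z_1$ so that $Z\ge Z_1$ implies $\delta\le\delta_1$.

In the time $l$, the process $X/\sqrt\tau$ is a time-homogeneous nondegenerate diffusion with drift $y/2-\nabla f(y)/c_0$. The good states with $Z\ge Z_1$ form a fixed set. It has nonempty interior, because $\mathcal X$ contains a ray. From any compact set, the diffusion reaches it with probability bounded below.

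By (14) and Lévy's law, almost surely on $G$ we therefore have $Z\to\infty$ and no late good times. The drift in (11) then tends to $-\infty$, while the martingale part is $o(l)$. This contradicts $Z\to\infty$. So $\mathbb P(G)=0$, and Lemma 4.1 applies. ∎

**Proof of Theorem 3.3.** Put $D(x)=\operatorname{dist}(x,\mathcal X)^2$. For small $t_0$, the function $D$ is smooth on $\{x\ne0:D\le2t_0\|x\|^2\}$. Regularity and Taylor's formula give $(\nabla D,\nabla f)=4f\,(1+O(\sqrt{t_0}))$ there.

By (3) and compactness, choose $b\in(0,k/2)$ with $b\operatorname{tr}(P(z)\Sigma(0))>\operatorname{tr}\Sigma(0)$ for all nonzero minima $z$. Let $g$ be smooth, with $g(t)=t$ near $0$, $0\le g'\le1$, and $g'=0$ on $[t_0,\infty)$. Define

$$\Phi(x)=\|x\|^2\Big(1-b\,g\big(D(x)/\|x\|^2\big)\Big).$$

For small $t_0$ we have $\frac12\|x\|^2\le\Phi\le\|x\|^2$ and

$$(\nabla\Phi,\nabla f)\ge2k(1-bt_0)f-4b\big(1+O(\sqrt{t_0})\big)f\ge cf.$$

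On $\mathcal X\setminus\{0\}$ we have $\nabla^2\Phi=2I-2bP$, so $\operatorname{tr}(\Sigma(0)\nabla^2\Phi)\le-c$ there.

Put $F=\Phi^{1+\eta}$ for a small $\eta\in(0,\frac12)$. Then $\operatorname{tr}(\Sigma(0)\nabla^2F)\le-c\|x\|^{2\eta}$ in a conic neighborhood of $\mathcal X\setminus\{0\}$. Outside that neighborhood, $f\ge c\|x\|^k$. By homogeneity, $\nabla^2F$ is $2\eta$-Hölder.

Let $\mathbb E_n$ denote expectation given the past. Taylor's formula at $x=x_n$, with $\|x\|$ small, gives

$$\mathbb E_nF(x_{n+1})-F(x)\le-ca_nf\|x\|^{2\eta}+\frac{a_n^2}2\Big(\operatorname{tr}\big(\Sigma(0)\nabla^2F\big)+o(\|x\|^{2\eta})\Big)+Ca_n^{2+2\eta}.$$

Inside the conic neighborhood, the second term is at most $-ca_n^2\|x\|^{2\eta}$. Outside it, the first term dominates the second unless $\|x\|^k\le Ca_n$. In all cases,

$$\mathbb E_nF(x_{n+1})\le F(x_n)-ca_n^2\|x_n\|^{2\eta}+Ca_n^{2+2\eta/k}.$$

Put $r_n=n^{1-2\beta}$. If $\|x_n\|^2\le\theta r_n$ for a sufficiently small constant $\theta\le1$, the negative term is at most $-2F(x_n)/n$. Also $(r_{n+1}/r_n)^{1+\eta}\ge1-2/n$. So $U_n=F(x_n)/r_n^{1+\eta}$ satisfies

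$$\mathbb E_nU_{n+1}\le U_n+\frac Cn\Big(\frac{a_n^{2/k}}{r_n}\Big)^\eta\le U_n+Cn^{-1-c},$$

where the last step uses $\beta<\beta_k$.

Stop at the first $n\ge n_0$ with $\|x_n\|^2>\theta r_n$. At that time $U_n\ge(\theta/2)^{1+\eta}$. By optional stopping, this happens with probability at most $C(U_{n_0}+n_0^{-c})$. If $\|x_{n_0}\|^2\le r_{n_0}$, then $U_{n_0}\le\|x_{n_0}\|^2/r_{n_0}$ and the estimate follows. Otherwise it is trivial. ∎

## 5 Summary and Discussions

The stability theory of [1] concerns the whole set of minima. We have shown that much smaller subsets, even single points, attract SGD under square-summable learning rates, and that the learning coefficient identifies such subsets. A local convexity condition that holds at all but one minimum can therefore fail at the limit with positive probability.

Three questions remain open here. Necessity of the criterion is proved only for homogeneous losses. The range $\beta>\beta_k$ is not treated. For anisotropic noise we cover only regular cones, and condition (3) excludes noise that vanishes at the vertex.

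## A Appendix

**Proof of Lemma 4.3.** Fix a chart from Lemma 4.2. For each $i$ with $N_i>0$, define on $\{f\circ\pi>0\}$

$$t_i=\frac{N_i\log|u_i|}{\log f},\qquad\omega_i=\frac{\psi(2d\,t_i)}{\sum_m\psi(2d\,t_m)}.$$

The $t_i$ are positive and sum to one, so the denominator is at least one. On the support of $\omega_i$,

$$|u_i|^{N_i}\le f^{1/(2d)}.\tag{15}$$

Also $u_i\partial_it_m=N_i(\mathbb I_{\{i=m\}}-t_m)/\log f$, so $|u_i\partial_i\omega_i|\le C/|\log f|$.

Let $j$ range over the pairs consisting of a chart and such an index $i$. Define

$$\lambda_j=\frac{L_i}{N_i},\qquad\chi_j=\zeta\omega_i,\qquad V_j=\chi_j\,\frac{u_i}{N_i}\,\partial_i,$$

and transport $\chi_j$ and $V_j$ by $\pi$. The monomial form gives $\lambda_j\ge\lambda(\pi(0))\ge\lambda_K$ and $(V_j,\nabla f)=\chi_jf$. By (15), $\|V_j\|\le Cf^\gamma$, with $\gamma$ the least of the numbers $1/(2dN_i)$. Computing the divergence with the pulled-back volume,

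$$\operatorname{div}V_j=\lambda_j\chi_j+\frac{u_i}{N_i}\big(\omega_i\partial_i\zeta+\chi_j\partial_i\log J+\zeta\partial_i\omega_i\big).$$

The remainder is $O(f^\gamma+1/|\log f|)$, as required.

Finally, suppose that $\eta=\lambda_j-\lambda_K>0$. By (15), on $\{\chi_j>0\}$ we have $f^{-t}\le f^{-t+\eta/(2d)}|u_i|^{-\eta N_i}$. The right side is integrable against $\prod_m|u_m|^{L_m-1}du$ whenever $t<\lambda_K+\eta/(2d)$. ∎

**Proof of Lemma 4.5.** Fix $p\in(-2,2)$ with $d+p\ne k\lambda_j$ for all $j$. For small $f_0,\eta>0$, define

$$\Xi(y)=\|y\|^p\Big[\big(1-\psi(\hat f/f_0)\big)\sum_j\frac{\chi_jy-kV_j}{d+p-k\lambda_j}-\eta y\Big].$$

Each field $\chi_jy-kV_j$ is orthogonal to $\nabla f$. By (8),

$$\operatorname{div}\Xi-(\Xi,\nabla f)=\|y\|^p\big[g(y)+\eta(kf-d-p)\big],$$

where $g$ is bounded and $g\ge\frac12$ on $\{0<\hat f\le f_0\}$. Choose $\eta(d+p)\le\frac14$. On $\{\hat f>f_0\}$ we have $f\ge f_0\|y\|^k$. So the bracket is at least $\frac14$ outside some ball $B_{R_0}$. Moreover $\|\Xi\|\le C\|y\|^{p+1}$.

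Cut $\Xi$ off near the origin, integrate by parts against $\varphi^2d\nu$, and use the Cauchy–Schwarz inequality. With $\langle y\rangle=1+\|y\|$, this gives, for compactly supported $\varphi\in H^1$,

$$\int\langle y\rangle^p\varphi^2d\nu\le C\int\langle y\rangle^{p+2}\|\nabla\varphi\|^2d\nu+C\int_{B_{R_0}}\varphi^2dy.\tag{16}$$

*If $\int\langle y\rangle^pd\nu=\infty$, the last term can be dropped.* Otherwise there is a sequence for which the left side equals one and the gradient term tends to zero. By Rellich's theorem, a subsequence converges locally in $L^2$ to a constant. By Fatou's lemma that constant is zero, which contradicts (16).

Taking $p\in(0,2)$ now proves the first inequality of the lemma.

For the second, take $p\in(-2,0)$. If $\int\langle y\rangle^pd\nu=\infty$, put $\bar\varphi=0$. If the integral is finite, let $\bar\varphi$ be the mean of $\varphi$ on $B_{R_0}$. In that case a cutoff at infinity extends (16) to $\varphi-\bar\varphi$, and Poincaré's inequality on $B_{R_0}$ absorbs the last term. In both cases, with $\mathcal E=\int\|\nabla\varphi\|^2d\nu$,

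$$\int_{B_{2R}}(\varphi-\bar\varphi)^2d\nu\le CR^2\mathcal E.$$

Since $\varphi$ vanishes outside $B_R$, it follows that

$$\bar\varphi^2\big(v(2R)-v(R)\big)\le CR^2\mathcal E,\qquad\int\varphi^2d\nu\le CR^2\mathcal E+2\bar\varphi^2v(R).$$

Homogeneity gives $v(2R)\le2^dv(R)$. Thus $\log\frac{v(2R)}{v(R)}$ is bounded both by $d\log2$ and by $\frac{v(2R)-v(R)}{v(R)}$. Multiplying the last estimate by this logarithm proves the claim. ∎

## References

[1] T. Ko and X. Li. A local convergence theory for the stochastic gradient descent method in non-convex optimization with non-isolated local minima. arXiv:2203.10973.

[2] B. Fehrman, B. Gess and A. Jentzen. Convergence rates for the stochastic gradient descent method for non-convex objective functions. *J. Mach. Learn. Res.* 21, 2020.

[3] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

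[4] S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

[5] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[6] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

[7] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[8] M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.

[9] Y. Wang and L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.

[10] F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

[11] K. Karatapanis. One-dimensional system arising in stochastic gradient descent. *Adv. Appl. Probab.* 53, 2021.

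[12] R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83, 1989.

[13] L. Miclo. Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. *Ann. Inst. H. Poincaré Probab. Statist.* 28, 1992.

[14] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79, 2017.

[15] M. Atiyah. Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* 23, 1970.

[16] V. Bogachev, N. Krylov, M. Röckner and S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations.* American Mathematical Society, 2015.
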